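\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\xb}{\overline{x}}
\newcommand{\mul}{\underline{\mu}}
\newcommand{\muu}{\overline{\mu}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\title{A short proof of the convergence and the convergence rates\\ of the VMiPG method}
\author{Claude}
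\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the variable metric inexact proximal gradient (VMiPG) method of Zhang, Pan and Liu for minimizing $F=f+g$, with $f$ smooth and $g$ convex. Their main result is that the iterates converge when a certain potential function has the Kurdyka--{\L}ojasiewicz (KL) property, at a rate determined by its KL exponent. We give a short, self-contained proof. It rests on one inequality between function values: the gap between $F$ and its forward-backward envelope at an iterate is at most a constant times the next decrease of $F$. A two-case argument turns this into a bound on each step that telescopes and also yields the rates. The argument works equally under the KL property of $F$ itself, so no calculus of KL exponents is needed. It requires only a cluster point of the iterates and bounded inexactness parameters.
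\end{abstract}

\section{Introduction}\label{sec1}

Let $\X$ be a Euclidean space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We consider the composite problem
\begin{equation}\label{prob}
 \min_{x\in\X}F(x):=f(x)+g(x),
\end{equation}
with the following standing assumption on $f,g:\X\to(-\infty,\infty]$.

\begin{assumption}\label{ass0}
Both functions are proper and lower semicontinuous (lsc), $g$ is convex, and $f$ is of class $C^2$ on an open set $\mathcal{O}$ containing $\Omega:={\rm cl}(\dom g)$.
\end{assumption}

When the proximal mapping of $g$ can only be approximated, the accuracy of a proximal step is usually certified by a duality gap. This controls function values but not subgradients. Indeed, $\partial F$ may be empty at the computed point. The standard convergence theory under the Kurdyka--{\L}ojasiewicz (KL) property \cite{ABS13,BST14} asks for a small subgradient at each iterate, and so it does not apply directly.

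\subsection{Related work}\label{sec1.1}

Line-search methods with variable metrics and inexact proximal steps were developed by Bonettini et al.\ \cite{BLPP16}. Three ways around the missing subgradient bound are relevant here.

The first uses the forward-backward (FB) envelope $F_\gamma$ \cite{STP17}, in the spirit of the value function approach of \cite{BP16,Pauwels16}. Bonettini, Prato and Rebegoldi \cite{BPR20} applied it to inexact methods. Building on their work, Zhang, Pan and Liu \cite{ZPL23} introduced the VMiPG method and a potential function $\Phi_\gamma$ of three variables; see \eqref{Phi} below. They proved that bounded iterates converge if $\Phi_\gamma$ is a KL function, and they obtained rates from its exponent \cite[Theorems 1 and 2]{ZPL23}. Their proof bounds $\nabla\Phi_\gamma$ by comparing the inexact solution of the subproblem, its exact solution and the proximal gradient point. It then uniformizes the KL property over the set of cluster points \cite[Lemma 6]{BST14}, sums a recursion that couples consecutive steps, and treats the tails of the series as in \cite{AB09}. To express the rates through the exponent of $F$, they transfer that exponent from $F$ to $F_\gamma$ by an inf-projection theorem \cite{YLP22}, and from $F_\gamma$ to $\Phi_\gamma$ as in \cite{LP18}.

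The second applies the KL inequality to $(x,t)\mapsto F(x)+t^2/2$ at the exact solution of the subproblem \cite{BPR21}. The abstract scheme of Bonettini, Ochs, Prato and Rebegoldi \cite{BOPR23} covers both \cite{BPR20} and \cite{BPR21}. Its proof again uses uniformization and a recursion in several steps.

The third is the recent framework of Xu, Li and Pong \cite[Theorem 3.1]{XLP26} for bounded sequences and weakly convex functions. As in \cite{ASSS23}, it works with approximate subgradients whose error is controlled by the decrease of the objective. Its tools include uniformization, a Br{\o}ndsted--Rockafellar type lemma, and a rule by which $F(x)+|t|^\tau$, $\tau>1$, inherits the KL property from $F$ \cite[Corollary 2.1]{XLP26}. That framework allows much more general errors and step-sizes than we do. The VMiPG method is not among its applications, but it already shows that the KL property of the objective itself can suffice for inexact methods.

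\subsection{Our contribution}\label{sec1.2}

We prove \cite[Theorems 1 and 2, Corollary 2]{ZPL23} in full by a shorter route. Let $\xb$ be a cluster point of the iterates $x^k$, and put $\Delta_k:=F(x^k)-F(\xb)$ and $s_k:=\sqrt{\Delta_k-\Delta_{k+1}}$. The proof has three steps, each for $x^k$ near $\xb$.
\begin{itemize}
\item[(1)] The method gives $\|x^{k+1}-x^k\|\le cs_k$ and $F(x^k)-F_\gamma(x^k)\le cs_k^2$ (Proposition \ref{prop-alg}). Only the optimal value of the subproblem enters. Its exact solution is never estimated.
\item[(2)] Either $s_k^2$ is at least a fixed fraction of $\Delta_k$, or the gap $F(x^k)-F_\gamma(x^k)$ is small enough for the KL inequality to be used at a level above $\Delta_k/2$. In both cases $\psi'(\Delta_k)s_k\ge1$ for one explicit concave function $\psi$ (Proposition \ref{prop-key}).
\item[(3)] Hence $s_k\le\psi(\Delta_k)-\psi(\Delta_{k+1})$, which telescopes (Theorem \ref{thm-conv}). For a KL exponent $\theta$, step (2) says that $\Delta_k-\Delta_{k+1}$ is at least a multiple of $\Delta_k^{2\theta}$, which gives the rates (Theorem \ref{thm-rate}).
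\end{itemize}
The saving comes from step (2). It relates $\Delta_k$ to the decrease at the same index, and it treats the KL assumptions on $\Phi_\gamma$ and on $F$ together. The resulting proof uses no recursion in several steps, no KL calculus, no uniformization and no abstract convergence theorem. Beyond elementary facts on convex functions and subgradients, Theorems \ref{thm-conv} and \ref{thm-rate} rely only on the differentiability of the Moreau envelope. Several hypotheses of \cite{ZPL23} also drop out; see Remark \ref{rem-compare}.

The ingredients have precedents. The line-search estimate in step (1) is standard, and the chain \eqref{chain} is essentially the one in \cite[Proposition 3 (i)--(ii)]{ZPL23}. The gap $F-F_\gamma$ is the quantity in the proximal Polyak--{\L}ojasiewicz inequality of Karimi, Nutini and Schmidt, who relate that inequality to the KL exponent $1/2$ \cite[Appendix G]{KNS16}. Drusvyatskiy, Ioffe and Lewis \cite{DIL21} showed in general that a small model decrease yields a nearby point that is almost stationary. The square root in our $\psi$ plays the role of the exponent $1/2$ that quadratic terms contribute in \cite{LP18}. Step (3) is the classical argument for gradient methods; see Absil, Mahony and Andrews \cite{AMA05} and, for rates, \cite{FGP15}.

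\medskip
\noindent{\bf Notation.} We write $\B(x,\delta)$ for the closed ball of center $x$ and radius $\delta$, $\mathcal{I}$ for the identity, and $\preceq$ for the usual order on self-adjoint operators. The limiting subdifferential \cite[Definition 8.3]{RW98} is denoted by $\partial$, and $\dist(0,\emptyset)=\infty$.

\section{Preliminaries}\label{sec2}

On $\dom g$ we have $\partial F=\nabla f+\partial g$ \cite[Exercise 8.8]{RW98}. A point $x$ is \emph{stationary} for \eqref{prob} if $0\in\partial F(x)$.

\subsection{The forward-backward envelope}\label{sec2.1}

For $\gamma>0$ and $x\in\mathcal{O}$, consider the strongly convex function
\[
 q_x(u):=f(x)+\langle\nabla f(x),u-x\rangle+\frac{1}{2\gamma}\|u-x\|^2+g(u).
\]
Its minimum value is the FB envelope $F_\gamma(x)$, and we denote its minimizer by $p(x)\in\dom g$. The following facts are well known; see, e.g., \cite{STP17}.

\begin{lemma}\label{lem-FB}
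The mapping $p$ is continuous and $F_\gamma$ is of class $C^1$ on $\mathcal{O}$. For every $x\in\mathcal{O}$,
\begin{itemize}
\item[\rm(i)] $\|x-p(x)\|^2\le2\gamma\,[F(x)-F_\gamma(x)]$;
\item[\rm(ii)] $\gamma^{-1}(x-p(x))+\nabla f(p(x))-\nabla f(x)\in\partial F(p(x))$;
\item[\rm(iii)] $\nabla F_\gamma(x)=(\gamma^{-1}\mathcal{I}-\nabla^2f(x))(x-p(x))$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) holds because $q_x$ is strongly convex with modulus $1/\gamma$ and $q_x(x)=F(x)$. Part (ii) restates $0\in\partial q_x(p(x))$. By Moreau's theorem \cite[Theorem 2.26]{RW98}, the function $e(v):=\min_u\{g(u)+\frac{1}{2\gamma}\|u-v\|^2\}$ is of class $C^1$, the minimizer $\prox_{\gamma g}(v)$ is continuous in $v$, and $\nabla e(v)=\gamma^{-1}(v-\prox_{\gamma g}(v))$. Completing the square in $q_x$ gives
\[
 p(x)=\prox_{\gamma g}(x-\gamma\nabla f(x)),\qquad
 F_\gamma(x)=f(x)-\frac{\gamma}{2}\|\nabla f(x)\|^2+e(x-\gamma\nabla f(x)).
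\]
The remaining claims follow from these formulas and the chain rule.
\end{proof}

\subsection{Kurdyka--{\L}ojasiewicz property}\label{sec2.2}

For $\varpi\in(0,\infty]$, let $\Upsilon_\varpi$ be the class of continuous concave functions on $[0,\varpi)$ that vanish at $0$ and have a continuous positive derivative on $(0,\varpi)$.

\begin{definition}\label{def-KL}
A proper function $h$ on a Euclidean space has the \emph{KL property} at $\overline{w}\in\dom\partial h$ if there are $\eta>0$, $\varpi\in(0,\infty]$ and $\varphi\in\Upsilon_\varpi$ such that
\[
 \varphi'(h(w)-h(\overline{w}))\dist(0,\partial h(w))\ge1
 \quad\text{whenever } w\in\B(\overline{w},\eta)\text{ and }0<h(w)-h(\overline{w})<\varpi.
\]
The property holds with \emph{exponent} $\theta\in[0,1)$ if $\varphi(t)$ can be taken to be a positive multiple of $t^{1-\theta}$. We call $h$ a \emph{KL function} (of exponent $\theta$) if this is so at all points of $\dom\partial h$.
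\end{definition}

A proper lsc function that is definable in an o-minimal structure over the real field is a KL function; see \cite{BDLS07} and \cite[Section 4.3]{ABRS10}. As in \cite{ZPL23}, this fact serves only to verify the KL hypothesis for definable data.

\section{Line-search based VMiPG method}\label{sec3}

We recall the method of \cite{ZPL23}, with the upper bound on the metrics from \cite[Assumption 2]{ZPL23} included in its description.

\begin{algo}[VMiPG]\label{alg}
Fix $0<\mul\le\muu$, $\beta\in(0,1)$, $\sigma\in(0,\mul/2)$, numbers $0\le\varepsilon_k\le\overline{\varepsilon}<\infty$, and $x^0\in\dom g$. For $k=0,1,2,\ldots$, stop if $x^k$ is stationary, and otherwise proceed as follows.
\begin{enumerate}
\item Choose a self-adjoint $\mathcal{G}_k$ with $\mul\mathcal{I}\preceq\mathcal{G}_k\preceq\muu\mathcal{I}$, and let
\[
 \Theta_k(u):=f(x^k)+\langle\nabla f(x^k),u-x^k\rangle+\tfrac12\langle u-x^k,\mathcal{G}_k(u-x^k)\rangle+g(u).
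\]
Find $y^k=x^k+d^k$ such that
\begin{equation}\label{inexact}
 \Theta_k(y^k)<\Theta_k(x^k)=F(x^k)\quad\text{and}\quad\Theta_k(y^k)\le\min\Theta_k+\varepsilon_k\|d^k\|^2.
\end{equation}
\item Let $\alpha_k$ be the largest $t\in\{1,\beta,\beta^2,\ldots\}$ for which
\begin{equation}\label{ls}
 F(x^k+td^k)\le F(x^k)-\sigma t\|d^k\|^2.
\end{equation}
\item Put $x^{k+1}:=y^k$ if $F(y^k)<F(x^k+\alpha_kd^k)$, and $x^{k+1}:=x^k+\alpha_kd^k$ otherwise.
\end{enumerate}
\end{algo}

\begin{remark}\label{rem-alg}
If $x^k$ is not stationary, then it does not minimize $\Theta_k$, and the minimizer of $\Theta_k$ satisfies \eqref{inexact}. The line-search is finite by \eqref{segment} below, which for a single $k$ holds with any bound $L$ for $\|\nabla^2f\|$ on the segment $[x^k,y^k]$. A finite run ends at a stationary point, so from now on the sequence $\{x^k\}_{k\in\N}$ is infinite. Then $x^k,y^k\in\dom g$ and $d^k\ne0$ for all $k$, and $F(x^k)$ is strictly decreasing.
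\end{remark}

In the rest of the paper we fix an arbitrary $\gamma\in(0,1/\muu]$ and write
\[
 s_k:=\sqrt{F(x^k)-F(x^{k+1})}.
\]

\begin{proposition}\label{prop-alg}
Let $\xb$ be a cluster point of $\{x^k\}_{k\in\N}$, and let $\K:=\{k\mid x^k\in\B(\xb,1)\}$. Then
\begin{itemize}
\item[\rm(i)] the points $x^k,y^k,p(x^k)$ with $k\in\K$ lie in a compact convex set $\Gamma\subset\Omega$, on which $\|\nabla^2f\|\le L$ for some $L>0$;
\item[\rm(ii)] there is $c>0$ such that, for all $k\in\K$,
\begin{equation}\label{two}
 \|x^{k+1}-x^k\|\le cs_k\quad\text{and}\quad F(x^k)-F_\gamma(x^k)\le cs_k^2;
\end{equation}
\item[\rm(iii)] $F(x^k)\to F(\xb)=F_\gamma(\xb)$, $p(\xb)=\xb$, and $\xb$ is stationary.
\end{itemize}
\end{proposition}

\begin{proof}
{\bf(i)} On the compact set $\Omega\cap\B(\xb,1)$, the mappings $f$, $\nabla f$ and $p$ are bounded. Since $g$ has an affine minorant, there is a constant $A$ such that
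\[
 F(x^0)>\Theta_k(y^k)\ge\tfrac12\mul\|d^k\|^2-A(1+\|d^k\|)\quad\forall k\in\K.
\]
Thus $\{d^k\}_{k\in\K}$ is bounded, and we may take for $\Gamma$ the intersection of $\Omega$ with a large ball.

\smallskip\noindent
{\bf(ii)} By (i), $\nabla f$ is $L$-Lipschitz on $\Gamma$, and so
\begin{equation}\label{taylor}
 |f(u)-f(x)-\langle\nabla f(x),u-x\rangle|\le\tfrac{L}{2}\|u-x\|^2\quad\forall x,u\in\Gamma.
\end{equation}
Let $k\in\K$ and $t\in[0,1]$. From \eqref{taylor}, the convexity of $g$ and $\mathcal{G}_k\succeq\mul\mathcal{I}$, we get
\begin{align}
 F(x^k+td^k)&\le F(x^k)+t\big[\langle\nabla f(x^k),d^k\rangle+g(y^k)-g(x^k)\big]+\tfrac{L}{2}t^2\|d^k\|^2\nonumber\\
 &\le F(x^k)+t\big[\Theta_k(y^k)-F(x^k)\big]-\tfrac{t}{2}(\mul-Lt)\|d^k\|^2.\label{segment}
\end{align}
The square bracket in \eqref{segment} is negative, so \eqref{ls} holds if $t\le(\mul-2\sigma)/L$. Therefore $\alpha_k\ge\alpha:=\min\{1,\beta(\mul-2\sigma)/L\}$, and steps 2 and 3 give
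\begin{equation}\label{decrease}
 \|x^{k+1}-x^k\|^2\le\|d^k\|^2\le s_k^2/(\sigma\alpha).
\end{equation}
This is the first inequality in \eqref{two}. For the second, note that $\mathcal{G}_k\preceq\gamma^{-1}\mathcal{I}$ implies $\min\Theta_k\le F_\gamma(x^k)$. Using in turn step 3, \eqref{segment} with $t=1$, and \eqref{inexact}, we obtain
\begin{equation}\label{chain}
 F(x^k)-s_k^2=F(x^{k+1})\le F(y^k)\le\Theta_k(y^k)+\tfrac{L}{2}\|d^k\|^2\le F_\gamma(x^k)+\big(\overline{\varepsilon}+\tfrac{L}{2}\big)\|d^k\|^2.
\end{equation}
It remains to bound $\|d^k\|^2$ by \eqref{decrease}.

\smallskip\noindent
{\bf(iii)} Since $F$ is lsc, the decreasing sequence $F(x^k)$ has a limit $\overline{F}\ge F(\xb)>-\infty$. Hence $s_k\to0$. Passing to the limit in \eqref{two} along a subsequence converging to $\xb$ gives
$\overline{F}\le F_\gamma(\xb)\le F(\xb)\le\overline{F}$.
So these numbers are equal. Lemma \ref{lem-FB} (i) now gives $p(\xb)=\xb$, and Lemma \ref{lem-FB} (ii) gives $0\in\partial F(\xb)$.
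\end{proof}

\section{Convergence analysis of Algorithm \ref{alg}}\label{sec4}

The potential function of \cite{ZPL23} is
\begin{equation}\label{Phi}
 \Phi_\gamma(x,y,t):=F_\gamma(x)+\frac{\lambda}{2}\|y-x\|^2+t^2\quad\text{for }(x,y,t)\in\Omega\times\X\times\R_+,
\end{equation}
with the value $\infty$ elsewhere. In \cite{ZPL23}, $\lambda$ is a local Lipschitz constant of $\nabla f$; here any $\lambda\ge0$ will do. For $x\in\Omega$, the smooth expression in \eqref{Phi} minorizes $\Phi_\gamma$ near $(x,x,0)$ and agrees with it at that point. Its gradient there is thus a subgradient:
\begin{equation}\label{Phi-diag}
 \Phi_\gamma(x,x,0)=F_\gamma(x)\quad\text{and}\quad(\nabla F_\gamma(x),0,0)\in\partial\Phi_\gamma(x,x,0).
\end{equation}
Nothing else about $\Phi_\gamma$ will be used. We work under the following assumption.

\begin{assumption}\label{ass1}
The sequence $\{x^k\}_{k\in\N}$ has a cluster point $\xb$ for which at least one of the following holds:
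\begin{itemize}
\item[(a)] $\Phi_\gamma$ has the KL property at $(\xb,\xb,0)$;
\item[(b)] $F$ has the KL property at $\xb$.
\end{itemize}
\end{assumption}

Let $\eta,\varpi,\varphi$ be the corresponding data from Definition \ref{def-KL}, and put $\Delta_k:=F(x^k)-F(\xb)$. By Remark \ref{rem-alg} and Proposition \ref{prop-alg} (iii), the numbers $\Delta_k$ are positive and decrease to $0$. Also $s_k^2=\Delta_k-\Delta_{k+1}$.

\begin{proposition}\label{prop-key}
Under Assumption \ref{ass1}, there are $b>0$, $\delta\in(0,1]$ and $k_0\in\N$ such that the function $\psi\in\Upsilon_\varpi$ given by $\psi(t):=2b\,\varphi(t/2)+2\sqrt{2bt}$ satisfies
\begin{equation}\label{key}
 \psi'(\Delta_k)\,s_k\ge1\quad\text{for all }k\ge k_0\text{ with }x^k\in\B(\xb,\delta).
\end{equation}
\end{proposition}

\begin{proof}
Let $h:=\Phi_\gamma$ and $w(x):=(x,x,0)$ under (a), and let $h:=F$ and $w(x):=p(x)$ under (b). Either way $w$ is continuous and, by Proposition \ref{prop-alg} (iii), $h$ has the KL property at $w(\xb)$ and $h(w(\xb))=F(\xb)$. Write $w^k:=w(x^k)$ and $\kappa:=L+\gamma^{-1}$. For $k\in\K$,
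\[
 |h(w^k)-F_\gamma(x^k)|\le\tfrac{\kappa}{2}\|x^k-p(x^k)\|^2\quad\text{and}\quad\dist(0,\partial h(w^k))\le\kappa\|x^k-p(x^k)\|.
\]
Under (a) this follows from \eqref{Phi-diag} and Lemma \ref{lem-FB} (iii). Under (b) it follows from \eqref{taylor} with $x=x^k$, $u=p(x^k)$, and from Lemma \ref{lem-FB} (ii). Moreover, Lemma \ref{lem-FB} (i) and \eqref{two} give
\[
 \tfrac{1}{2\gamma}\|x^k-p(x^k)\|^2\le F(x^k)-F_\gamma(x^k)\le cs_k^2.
\]
Hence, with $b:=\max\{c(1+\kappa\gamma),\kappa\sqrt{2\gamma c}\}$,
\begin{equation}\label{near}
 |h(w^k)-F(x^k)|\le bs_k^2\quad\text{and}\quad\dist(0,\partial h(w^k))\le bs_k\qquad\forall k\in\K.
\end{equation}
Choose $\delta\in(0,1]$ so that $w$ maps $\Omega\cap\B(\xb,\delta)$ into $\B(w(\xb),\eta)$, and choose $k_0$ with $\Delta_{k_0}<\varpi/2$. Let $k\ge k_0$ and $x^k\in\B(\xb,\delta)$.

\smallskip\noindent
{\bf Case 1: $bs_k^2\ge\Delta_k/2$.} Then $\sqrt{2b/\Delta_k}\,s_k\ge1$.

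\smallskip\noindent
{\bf Case 2: $bs_k^2<\Delta_k/2$.} Then \eqref{near} gives $\Delta_k/2<h(w^k)-F(\xb)<3\Delta_k/2<\varpi$, so the KL inequality applies at $w^k$. As $\varphi'$ is nonincreasing, it yields $b\,\varphi'(\Delta_k/2)\,s_k\ge1$.

\smallskip\noindent
Since $\psi'(t)=b\,\varphi'(t/2)+\sqrt{2b/t}$, inequality \eqref{key} holds in both cases.
\end{proof}

\begin{theorem}\label{thm-conv}
Under Assumption \ref{ass1}, $\sum_{k=0}^\infty\|x^{k+1}-x^k\|<\infty$, and $\{x^k\}_{k\in\N}$ converges to the stationary point $\xb$. Moreover, $\|x^k-\xb\|\le c\,\psi(\Delta_k)$ for all large $k$.
\end{theorem}

\begin{proof}
Let $k\ge k_0$ and $x^k\in\B(\xb,\delta)$. By \eqref{two}, \eqref{key} and the concavity of $\psi$,
\begin{equation}\label{tele}
 \|x^{k+1}-x^k\|\le cs_k\le c\,\psi'(\Delta_k)(\Delta_k-\Delta_{k+1})\le c\,\psi(\Delta_k)-c\,\psi(\Delta_{k+1}).
\end{equation}
For $k\ge k_0$ put $V_k:=\|x^k-\xb\|+c\,\psi(\Delta_k)$. If $V_k\le\delta$, then \eqref{tele} applies and gives $V_{k+1}\le V_k$. Since $\xb$ is a cluster point, $\liminf_kV_k=0$. Therefore $V_k$ is eventually nonincreasing and tends to $0$. Thus $x^k\to\xb$, and \eqref{tele} holds for all large $k$. Summing it gives
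\[
 \|x^k-\xb\|\le\sum_{i=k}^\infty\|x^{i+1}-x^i\|\le c\,\psi(\Delta_k)
\]
for all large $k$. The point $\xb$ is stationary by Proposition \ref{prop-alg} (iii).
\end{proof}

\begin{theorem}\label{thm-rate}
Suppose that the KL property in Assumption \ref{ass1} holds with exponent $\theta\in[1/2,1)$. Then there are $c_1>0$ and $\varrho\in(0,1)$ such that, for all large $k$,
\begin{equation}\label{rates}
 \|x^k-\xb\|\le
 \begin{cases}
 c_1\varrho^k&\text{if }\theta=1/2,\\
 c_1k^{\frac{1-\theta}{1-2\theta}}&\text{if }\theta\in(1/2,1).
 \end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Now $\varphi'(t)$ is a multiple of $t^{-\theta}$. Since $\theta\ge1/2$, there is $M>1$ with $\psi'(t)\le Mt^{-\theta}$ for all small $t>0$. By Theorem \ref{thm-conv} and \eqref{key}, for all large $k$,
\[
 \|x^k-\xb\|\le\frac{cM}{1-\theta}\,\Delta_k^{1-\theta}\quad\text{and}\quad\Delta_k-\Delta_{k+1}=s_k^2\ge M^{-2}\Delta_k^{2\theta}.
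\]
If $\theta=1/2$, then $\Delta_{k+1}\le(1-M^{-2})\Delta_k$, and \eqref{rates} holds with $\varrho=\sqrt{1-M^{-2}}$. If $\theta>1/2$, the convexity of $t\mapsto t^{1-2\theta}$ on $(0,\infty)$ gives
\[
 \Delta_{k+1}^{1-2\theta}-\Delta_k^{1-2\theta}\ge(2\theta-1)\Delta_k^{-2\theta}(\Delta_k-\Delta_{k+1})\ge(2\theta-1)M^{-2}.
\]
So $\Delta_k^{1-2\theta}$ grows at least linearly. Hence $\Delta_k=O(k^{1/(1-2\theta)})$, and \eqref{rates} follows.
\end{proof}

Finally we state the results with global hypotheses, as they appear in \cite{ZPL23}.

\begin{corollary}\label{cor}
Suppose that $\{x^k\}_{k\in\N}$ is bounded, and let $\gamma\in(0,1/\muu]$.
\begin{itemize}
\item[\rm(i)] If $\Phi_\gamma$ or $F$ is a KL function, then $\sum_{k=0}^\infty\|x^{k+1}-x^k\|<\infty$ and $\{x^k\}_{k\in\N}$ converges to a stationary point $\xb$. This applies when $f$ and $g$ are definable in a common o-minimal structure over the real field.
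\item[\rm(ii)] If $\Phi_\gamma$ or $F$ is a KL function of exponent $\theta\in[1/2,1)$, then \eqref{rates} holds.
\end{itemize}
\end{corollary}

\begin{proof}
The sequence has a cluster point $\xb$. We have $\xb\in\dom\partial F$ by Proposition \ref{prop-alg} (iii), and $(\xb,\xb,0)\in\dom\partial\Phi_\gamma$ by \eqref{Phi-diag}. So Assumption \ref{ass1} holds, and Theorems \ref{thm-conv} and \ref{thm-rate} give (i) and (ii), respectively. If $f$ and $g$ are definable, so is $F$, which is then a KL function by Section \ref{sec2.2}.
\end{proof}

\begin{remark}\label{rem-compare}
The statements on $\Phi_\gamma$ in Corollary \ref{cor} are \cite[Theorems 1 and 2]{ZPL23}, and the statement on $F$ in part (ii) contains \cite[Corollary 2]{ZPL23}. The following hypotheses of \cite{ZPL23} were not used: that $g$ is continuous relative to its domain, that $F$ is bounded below, that $\sigma<1/2$, and that $\varepsilon_k\le\mul/10$ for large $k$. Nor did we use the condition of \cite[Corollary 2]{ZPL23} that the Lipschitz modulus of $\nabla f$ stay below $\muu$ near the set of all stationary points.
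\end{remark}

\section{Conclusions}\label{sec5}

The convergence of the VMiPG method and its rates follow from the two inequalities \eqref{two}, which bound the squared step and the gap $F-F_\gamma$ by the decrease of the objective. After these are established, the variable metric, the inexactness criterion and the line-search play no further role. One comparison of the current decrease with the remaining decrease then reduces the analysis to the telescoping argument for gradient descent, whether the KL property is assumed for $\Phi_\gamma$ or for $F$.

\end{document}
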